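# A Short Proof of the Complete Error Bound for PINNs Trained by Projected Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Li, Sun, Wu and Yang bounded the total error of over-parameterized physics-informed neural networks (PINNs) for elliptic equations, trained by projected stochastic gradient descent (PSGD). We give a short, self-contained proof of their theorem. Up to a small error, the solution is a weighted average of sub-networks with respect to the initialization law. This one representation replaces both the construction of a deep approximating network and the matching of initial sub-networks to it. Since the loss is quadratic, the statistical error needs only Hoeffding's inequality. With the same architecture, algorithm, parameters and confidence level, the bound on the squared $H^{1/2}$ error improves from $\widetilde{\mathcal O}(\epsilon)$ to $\epsilon^{2-\eta}$ for every $\eta>0$.

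**AMS subject classifications:** 65M15, 65N15, 65Y20

**Key words:** Physics-informed neural networks, projected stochastic gradient descent, integral representation, over-parameterization.

## 1 Introduction

Mesh-based solvers become expensive as the dimension grows, which has motivated neural methods such as PINNs [17]. A guarantee for the network that is actually computed has to control three errors together: approximation, optimization and statistical error.

Jiao, Li, Sun, Wu and Yang [9, Theorem 3.5] gave such a guarantee for linear combinations of deep tanh networks trained by PSGD. Their proof follows the analysis of the deep Ritz method in [10] and is related to work of Kohler, Krzyżak and Sänger [13]. It builds an approximant from a partition of unity, local polynomials and multiplication networks, relying on [4, 10]. It then finds many near-copies of each constructed sub-network among the initial ones. The statistical error is treated by symmetrization, contraction, Dudley's integral and McDiarmid's inequality. The recent survey [11] describes the same approach, and we know of no other proof. Projected gradient descent for PINNs is also analyzed, in a different setting, in [15].

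In this work we prove the theorem without those constructions and tools. We find a bounded function $a$ such that the solution $v_*$ is close to $\mathbb E[a(\omega)\Phi_\omega]$, where $\Phi_\omega$ is a randomly initialized sub-network. Given $q$ initial sub-networks $\Phi_{\omega_i}$, the outer coefficients $a(\omega_i)/q$ then reproduce $v_*$ by Chebyshev's inequality. Their Euclidean norm is very small, and this is what the analysis of PSGD requires.

Several ingredients are known. Writing a plane wave as an integral of translated bumps goes back to Irie and Miyake [7]; see also Barron [1]. We use the form given by Siegel and Xu [19], which Bi and Deng [2] truncate and sample uniformly for shallow networks. Coefficients of the form $a(\omega_i)/q$ come from the theory of random features [16]. The descent inequality is Zinkevich's [21], applied to the outer coefficients as in [9, 13]. To make these tools work for deep sub-networks, we realize a bump exactly by one sub-network and then smooth the representing measure in all parameters.

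Section 2 describes the problem, the networks, the algorithm and its parameters. Section 3 bounds the three errors and ends with the main result, Theorem 3.5. Appendix A contains a derivative bound. The passage from the residual to the $H^{1/2}$ error is quoted in [9] from earlier work. Appendix B proves a sufficient substitute, and a reader who accepts the quoted estimate can skip it.

### 1.1 Notation

The equation, its solution and all exponents are fixed, and the accuracy $\epsilon>0$ is sufficiently small. We write $x\lesssim y$ or $x=\mathcal O(y)$ if $|x|\le Cy$ with $C$ depending only on the fixed data, and $x\asymp y$ if also $y\lesssim x$. The symbol $o(\cdot)$ refers to $\epsilon\to0$ and is uniform in all other variables. Function norms are taken over the domain $\mathcal D$ or its closure unless indicated otherwise.

## 2 Preliminaries

The setting and the parameters in this section are those of [9].

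### 2.1 Problem set-up

Let $\mathcal D\subset[0,1]^d$ be a convex domain, and consider

$$
Lv:=-\sum_{i,j=1}^d\kappa_{ij}\partial_i\partial_jv+\sum_{i=1}^d\nu_i\partial_iv+\mu v=f\ \text{ in }\mathcal D,\qquad v=\psi\ \text{ on }\partial\mathcal D. \tag{2.1}
$$

Here $\kappa_{ij}\in C(\bar{\mathcal D})$ is uniformly elliptic and $\nu_i,\mu\in L^\infty(\mathcal D)$. The problem is assumed to have a unique strong (that is, $H^2$) solution $v_*$, and $v_*\in C^m(\bar{\mathcal D})$ with $m\ge3$.

Let $Z=(S,T)$ be uniform on $\mathcal D\times\partial\mathcal D$, and let the training sample $Z_1,\dots,Z_N$ consist of independent copies of $Z$. Put

$$
\mathcal Eu(Z):=\big(|\mathcal D|^{1/2}Lu(S),\ |\partial\mathcal D|^{1/2}u(T)\big)\in\mathbb R^2 .
$$

Since $f=Lv_*$ and $\psi=v_*|_{\partial\mathcal D}$, the PINN loss and its empirical version are

$$
\mathcal J(v)=\mathbb E\,|\mathcal E(v-v_*)(Z)|^2,\qquad
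\widehat{\mathcal J}(v)=\frac1N\sum_{k=1}^N\mathcal L_k(v),\qquad \mathcal L_k(v):=|\mathcal E(v-v_*)(Z_k)|^2 .
$$

After modifying the coefficients on a null set, we may assume that they are bounded everywhere. Together with the trace inequality, this gives

$$
|\mathcal Eu|\lesssim\|u\|_{C^2},\qquad \mathcal J(v)\lesssim\|v-v_*\|_{H^2}^2. \tag{2.2}
$$

### 2.2 Neural network class

Let $\sigma=\tanh$. A sub-network of depth $D$, with $H$ neurons in each hidden layer, is given by

$$
\Phi^{[0]}=s,\qquad \Phi^{[j]}=\sigma(W_{j-1}\Phi^{[j-1]}+c_{j-1})\quad(1\le j<D),\qquad \Phi_\omega(s)=W_{D-1}\Phi^{[D-1]}+c_{D-1}.
$$

The vector $\omega\in\mathbb R^P$ lists all weights and biases, and $P\le DH(H+1)$ when $d\le H$. Lemma A.1 shows that, for $R\ge1$ and $\omega,\omega'\in[-R,R]^P$,

$$
\|\Phi_\omega\|_{C^2}\lesssim R^{2D-1},\qquad \|\Phi_\omega-\Phi_{\omega'}\|_{C^2}\lesssim R^{3D-2}\|\omega-\omega'\|_2. \tag{2.3}
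$$

The network to be trained is a parallel combination $\sum_{i=1}^q\delta_i\Phi_{\omega_i}$.

### 2.3 Projected stochastic gradient descent

Initially $\delta^{(0)}=0$, and $\omega_1^{(0)},\dots,\omega_q^{(0)}$ are drawn independently from the uniform law $\pi$ on $[-B,B]^P$. Each iteration draws a fresh uniform index $k\in\{1,\dots,N\}$ and takes a gradient step of size $\gamma$ for $\mathcal L_k$ in all parameters. It then applies the Euclidean projection onto the set defined by

$$
\sum_{i=1}^q\|\omega_i-\omega_i^{(0)}\|_2^2\le\xi^2,\qquad \|\delta\|_1\le\rho. \tag{2.4}
$$

Let $v_t$ be the network after $t$ iterations. Let $\mathbb E_{\rm SGD}$ denote expectation over the indices, given the sample and the initialization. The output is $v_{\mathcal A}=v_{t_*}$, where $t_*$ minimizes $\mathbb E_{\rm SGD}\widehat{\mathcal J}(v_t)$ over $0\le t\le T_{\rm iter}$.

From now on $R:=B+\xi$. Every iterate belongs to

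$$
\mathcal{PF}:=\Big\{\sum_{i=1}^q\delta_i\Phi_{\omega_i}:\ \|\delta\|_1\le\rho,\ \omega_i\in[-R,R]^P\Big\}.
$$

### 2.4 Choice of parameters

Fix $\varsigma>0$ and $0<\iota<1$ with $\beta:=m-2-2\iota>0$. The last condition matters only for $m=3$ and is implicit in [9], where $\iota$ is arbitrarily small. Put $n=d+m$, $\ell=\log_2(n-1)$ and $\varsigma_0=\max\{\varsigma,2n/\beta\}$, and let

$$
\begin{aligned}
\tilde C_1&=C'\beta^{-1}n^3\log^2(n-1)+(19\ell+60)\varsigma_0,\\
\tilde C_2&=C''\beta^{-1}n^3\log^2(n-1)+(27\ell+84)\varsigma_0,\\
\tilde C_3&=(8\ell+24)\varsigma_0+4d/\beta+2 .
\end{aligned}
$$

The constants $C'$ and $C''$ are left unspecified in [9]. Here any $C''\ge C'\ge2500$ will do. Set

$$
\begin{aligned}
&q\asymp\epsilon^{-\tilde C_1},&&H=2^{\lceil\ell\rceil+1},&&D=\lceil\ell\rceil+2,\\
&B\asymp\epsilon^{-2n/\beta},&&\xi=\epsilon^{-\varsigma},&&\rho\asymp\epsilon^{-d/\beta},\\
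&T_{\rm iter}\asymp\epsilon^{-\tilde C_2},&&\gamma\asymp\epsilon^{\tilde C_2},&&N\asymp\epsilon^{-\tilde C_3},
\end{aligned} \tag{2.5}
$$

with arbitrary fixed positive prefactors. Thus $R\asymp\epsilon^{-\varsigma_0}$ and $\gamma T_{\rm iter}\asymp1$. The next lemma collects the arithmetic that we need.

**Lemma 2.1.** *With $A:=B^{4DP}$,*

$$
\text{(a) }\ \frac{\rho^2}{B}=o(\epsilon^2),\qquad
\text{(b) }\ \frac{\rho^2R^{4D}}{\sqrt N}\lesssim\epsilon,\qquad
\text{(c) }\ \gamma q\lesssim R^{-8D},\qquad
\text{(d) }\ \frac{\rho A}{q}\lesssim R^{-11D}\epsilon^{\tilde C_3}.
$$

*In particular, $1\le\rho\le B\le R$ and $R^{-1}=o(\epsilon^2)$.*

*Proof.* Part (a) holds because $d+\beta<n$. Parts (b) and (c) follow from $D\le\ell+3$ and $C''\ge C'$.

For (d), note that $H+1\le4n$, and that $D\le3\ell$ because $\ell>3/2$. Hence the exponent of $\epsilon^{-1}$ in $A$ is

$$
8nDP/\beta\le128\,n^3D^2/\beta\le2500\,\beta^{-1}n^3\log^2(n-1).
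$$

Since $4d/\beta+2\le2\varsigma_0$, the difference $\tilde C_1-\tilde C_3$ exceeds this exponent by at least $(11\ell+34)\varsigma_0\ge(11D+1)\varsigma_0$. Now use $\rho\le R$. □

## 3 Complete error analysis

After decomposing the error, we show that each of its three parts is $o(\epsilon^2)$.

### 3.1 Error decomposition

We compare each iterate $v_t$ with a network $\bar v_t$ that stays near a fixed approximation $\bar v$ of the solution.

**Theorem 3.1.** *Let $\bar v\in H^2(\mathcal D)$, and let $\bar v_t\in\mathcal{PF}$, $0\le t<T_{\rm iter}$, be possibly random networks. Define*

$$
\varepsilon_{app}=\|\bar v-v_*\|_{H^2}^2,\qquad \varepsilon_{sta}=\sup_{v\in\mathcal{PF}}|\mathcal J(v)-\widehat{\mathcal J}(v)|,
$$

$$
\varepsilon_{opt}=\max_t\mathbb E_{\rm SGD}\|\bar v_t-\bar v\|_{H^2}^2+\max\{\mathrm{Reg},0\},\qquad
\mathrm{Reg}=\frac1{T_{\rm iter}}\sum_{t<T_{\rm iter}}\mathbb E_{\rm SGD}\big[\widehat{\mathcal J}(v_t)-\widehat{\mathcal J}(\bar v_t)\big].
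$$

*Then $\mathbb E_{\rm SGD}\mathcal J(v_{\mathcal A})\lesssim\varepsilon_{app}+\varepsilon_{opt}+\varepsilon_{sta}$.*

*Proof.* A minimum is at most an average, so

$$
\mathbb E_{\rm SGD}\mathcal J(v_{\mathcal A})\le\varepsilon_{sta}+\frac1{T_{\rm iter}}\sum_{t<T_{\rm iter}}\mathbb E_{\rm SGD}\widehat{\mathcal J}(v_t)\le2\varepsilon_{sta}+\mathrm{Reg}+\max_t\mathbb E_{\rm SGD}\mathcal J(\bar v_t).
$$

Apply (2.2) and the triangle inequality to the last term. □

The loss controls the error through the following fact about equation (2.1).

**Lemma 3.1.** *Fix $0<\theta<1$. For all $v\in C^2(\bar{\mathcal D})$ and $0<h<1$,*

$$
\|v-v_*\|_{H^{1/2}}^2\lesssim h^{-\theta}\mathcal J(v)+h\|v-v_*\|_{C^1}^2 .
$$

**Remark 3.1.** At this point [9] quotes from [8, Section 2.2] the estimate $\|v-v_*\|_{H^{1/2}}^2\lesssim\mathcal J(v)$, which implies Lemma 3.1 at once. However, [8] assumes a smooth boundary. Moreover, $L^2$ boundary data are delicate when the $\kappa_{ij}$ are merely continuous, because the elliptic measure can be singular [14]. Appendix B therefore proves Lemma 3.1 from the hypotheses of Section 2.1 alone.

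### 3.2 Approximation error

**Theorem 3.2.** *There is a Borel function $a$ on $[-B,B]^P$, with $|a|\le A$ and $\int|a|\,d\pi\le\rho/2$, such that*

$$
\bar v:=\int a(\omega)\Phi_\omega\,d\pi(\omega)\qquad\text{satisfies}\qquad\|\bar v-v_*\|_{H^2}=o(\epsilon).
$$

*Proof.* **Step 1: Plane waves.** A bounded convex domain is Lipschitz, so $v_*$ has a real extension $V\in H^m(\mathbb R^d)$ [20, Chapter VI]. Normalize the Fourier transform so that $V(s)=\int\widehat V(p)e^{ip\cdot s}\,dp$ in the $L^2$ sense. Let $M=\epsilon^{-1/\beta}$, and let $V_M$ be the real function obtained by restricting this integral to $|p|\le M$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$
\|V_M-v_*\|_{H^2}\lesssim M^{2-m}=o(\epsilon),\qquad\int_{|p|\le M}|\widehat V|\,dp\lesssim M^{d/2}=o(\rho). \tag{3.1}
$$

**Step 2: From plane waves to sub-networks.** Define

$$
g(x)=\underbrace{\sigma\circ\cdots\circ\sigma}_{D-2}\big(\sigma(x+1)-\sigma(x-1)\big).
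$$

Then $g>0$ and $|g|+|g'|+|g''|\lesssim e^{-|x|}$. Indeed, the inner difference has these properties, and composition with $\sigma$ preserves them. Since $\int g>0$, continuity gives a fixed $\lambda>0$ with $c:=\int g(x)e^{-i\lambda x}\,dx\ne0$. A change of variable yields

$$
e^{ip\cdot s}=\frac1c\int_{\mathbb R}g(p\cdot s/\lambda+b)\,e^{-i\lambda b}\,db. \tag{3.2}
$$

Let $|p|\le M$. As $B\asymp M^{2n}$, we have $\sqrt d\,|p|/\lambda\le B/4$. Restricting (3.2) to $|b|\le B/2$ therefore changes it by $\mathcal O(M^2e^{-B/4})$ in $C^2(\bar{\mathcal D})$.

For these $p$ and $b$, the function $\frac B2\,g(p\cdot s/\lambda+b)$ is exactly a sub-network $\Phi_{\omega(p,b)}(s)$. Two neurons of the first layer have weights $p/\lambda$ and biases $b\pm1$. Their difference passes through one neuron in each later hidden layer, with unit weights. The output weight is $B/2$, and all other parameters vanish. In particular, $\|\omega(p,b)\|_\infty\le B-1$.

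Let $\Lambda$ be the image under $(p,b)\mapsto\omega(p,b)$ of the signed measure

$$
\frac2B\operatorname{Re}\big(c^{-1}\widehat V(p)e^{-i\lambda b}\big)\,dp\,db\qquad\text{on }\{|p|\le M,\ |b|\le B/2\}.
$$

By (3.1), its total variation is at most $\rho/2$. Inserting (3.2) in the definition of $V_M$ and taking real parts gives

$$
\Big\|\int\Phi_\omega\,d\Lambda(\omega)-V_M\Big\|_{C^2}\lesssim M^{2+d/2}e^{-B/4}=o(\epsilon). \tag{3.3}
$$

**Step 3: Smoothing the measure.** Put $\tau=B^{-3D}$ and

$$
a(\omega):=(B/\tau)^P\,\Lambda\big(\omega+[-\tau,\tau]^P\big).
$$

The convolution of $\Lambda$ with the uniform law on $[-\tau,\tau]^P$ is supported in $[-B,B]^P$ and equals $a\,d\pi$. Hence $\int|a|\,d\pi\le\rho/2$, and $|a|\le\rho B^{(3D+1)P}\le A$. The convolution moves each parameter by at most $\tau$, so (2.3), with $B$ in place of $R$, gives

$$
\Big\|\bar v-\int\Phi_\omega\,d\Lambda(\omega)\Big\|_{C^2}\lesssim\rho B^{3D-2}\tau=\rho B^{-2}=o(\epsilon).
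$$

Combine this with (3.1) and (3.3). □

### 3.3 Optimization error

The comparison networks use the current inner parameters, with outer coefficients fixed at initialization:

$$
\delta_i^*:=\frac{a(\omega_i^{(0)})}{q},\qquad\bar v_t:=\sum_{i=1}^q\delta_i^*\,\Phi_{\omega_i^{(t)}} .
$$

**Theorem 3.3.** *With probability at least $1-\epsilon^{\tilde C_3}$ over the initialization, and for every training sample, all $\bar v_t$ belong to $\mathcal{PF}$ and $\varepsilon_{opt}=o(\epsilon^2)$.*

*Proof.* **Initialization error.** Both $\|\delta^*\|_1$ and $\bar v_0$ are averages of $q$ i.i.d. terms, with means $\int|a|\,d\pi\le\rho/2$ and $\bar v$ respectively. Since $\int a^2\,d\pi\le\rho A$, (2.3) gives

$$
\operatorname{Var}\|\delta^*\|_1\le\frac{\rho A}q,\qquad\mathbb E\|\bar v_0-\bar v\|_{H^2}^2\lesssim\frac{\rho A}q\,R^{4D-2}.
$$

By Chebyshev's inequality and Lemma 2.1(d), the event

$$
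\|\delta^*\|_1\le\rho,\qquad\|\bar v_0-\bar v\|_{H^2}\le R^{-1} \tag{3.4}
$$

fails with probability $\mathcal O(R^{-7D}\epsilon^{\tilde C_3})$, which is at most $\epsilon^{\tilde C_3}$.

Assume (3.4). Then $\bar v_t\in\mathcal{PF}$, and

$$
\|\delta^*\|_2^2\le\|\delta^*\|_1\|\delta^*\|_\infty\le\rho A/q\lesssim R^{-11D}.
$$

By (2.3), (2.4) and the Cauchy–Schwarz inequality,

$$
\|\bar v_t-\bar v_0\|_{C^2}\lesssim R^{3D-2}\|\delta^*\|_2\,\xi\lesssim R^{-1}.
$$

Thus $\|\bar v_t-\bar v\|_{H^2}^2\lesssim R^{-2}=o(\epsilon^2)$ for every $t$ and every sequence of indices.

**Iteration error.** Each $\mathcal L_k$ is convex in $\delta$. By (2.2) and (2.3), on the constraint set we have

$$
\partial_{\delta_i}\mathcal L_k=2\,\mathcal E(v-v_*)(Z_k)\cdot\mathcal E\Phi_{\omega_i}(Z_k)=\mathcal O(\rho R^{4D-2}).
$$

The set (2.4) is a product of convex sets, so the projection acts separately on $\delta$ and does not increase its distance to $\delta^*$. If $k$ is the index drawn at step $t+1$, expanding the square and using convexity gives

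$$
\|\delta^{(t+1)}-\delta^*\|_2^2\le\|\delta^{(t)}-\delta^*\|_2^2-2\gamma\big[\mathcal L_k(v_t)-\mathcal L_k(\bar v_t)\big]+C\gamma^2q\rho^2R^{8D-4}.
$$

The index $k$ is independent of $(v_t,\bar v_t)$, so taking $\mathbb E_{\rm SGD}$ replaces $\mathcal L_k$ by $\widehat{\mathcal J}$. Sum over $t$, and use $\delta^{(0)}=0$ and Lemma 2.1(a),(c):

$$
\mathrm{Reg}\le\frac{\|\delta^*\|_2^2}{2\gamma T_{\rm iter}}+C\gamma q\rho^2R^{8D-4}\lesssim R^{-11D}+\rho^2R^{-4}=o(\epsilon^2).\qquad\square
$$

### 3.4 Statistical error

**Theorem 3.4.** *With probability at least $1-\epsilon^{\tilde C_3}$ over the training sample, $\varepsilon_{sta}=o(\epsilon^2)$.*

*Proof.* Consider the bilinear form

$$
\Gamma(u,w)=\mathbb E\big[\mathcal Eu(Z)\cdot\mathcal Ew(Z)\big]-\frac1N\sum_{k=1}^N\mathcal Eu(Z_k)\cdot\mathcal Ew(Z_k),
$$

for which $\mathcal J(v)-\widehat{\mathcal J}(v)=\Gamma(v-v_*,v-v_*)$. Let $\mathcal G=\{\Phi_\omega:\omega\in[-R,R]^P\}\cup\{v_*\}$. Expanding both arguments gives

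$$
\varepsilon_{sta}\le(\rho+1)^2\sup_{u,w\in\mathcal G}|\Gamma(u,w)| .
$$

Take a grid in $[-R,R]^P$ with mesh at most $R^{-5D}$ and $\mathcal O(R^{6DP})$ points. Let $\mathcal G_0$ consist of the corresponding sub-networks and $v_*$. By (2.2) and (2.3), rounding the parameters of $u$ and $w$ to the grid changes $\Gamma(u,w)$ by $\mathcal O(R^{2D-1}R^{3D-2}R^{-5D})=\mathcal O(R^{-3})$.

For fixed $u,w\in\mathcal G_0$ we have $|\mathcal Eu\cdot\mathcal Ew|\lesssim R^{4D-2}$. Hoeffding's inequality [5] therefore gives, for a fixed $c_0>0$,

$$
\mathbb P\big(|\Gamma(u,w)|>R^{4D-1}N^{-1/2}\big)\le2e^{-c_0R^2}.
$$

The union of these events has probability $\mathcal O(R^{12DP}e^{-c_0R^2})$, which is at most $\epsilon^{\tilde C_3}$. Outside it, Lemma 2.1(a),(b) yields

$$
\varepsilon_{sta}\lesssim\rho^2R^{4D-1}N^{-1/2}+\rho^2R^{-3}\lesssim\epsilon R^{-1}+\rho^2R^{-3}=o(\epsilon^2).\qquad\square
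$$

### 3.5 Main result

**Theorem 3.5.** *Under the hypotheses of Section 2.1, let $v_{\mathcal A}$ be the output of PSGD with the parameters (2.5), and fix $0<\eta\le1$. For all sufficiently small $\epsilon$, with probability at least $1-2\epsilon^{\tilde C_3}$ over the sample and the initialization,*

$$
\mathbb E_{\rm SGD}\big[\|v_{\mathcal A}-v_*\|_{H^{1/2}(\mathcal D)}^2\big]\le\epsilon^{2-\eta}.
$$

*In particular, the case $\eta=1$ gives the bound $C\epsilon\log^{1/2}(C\epsilon^{-1})$ of [9, Theorem 3.5].*

*Proof.* The events of Theorems 3.3 and 3.4 hold together with the stated probability. On their intersection, Theorems 3.1–3.4 give $\mathbb E_{\rm SGD}\mathcal J(v_{\mathcal A})=o(\epsilon^2)$. Also, $\|v_{\mathcal A}-v_*\|_{C^1}\lesssim\rho R^{2D-1}\le R^{2D}$ by (2.3).

Apply Lemma 3.1 with $h=R^{-5D}$ and $\theta=\eta/(5D\varsigma_0)$, so that $h^{-\theta}\asymp\epsilon^{-\eta}$. We obtain

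$$
\mathbb E_{\rm SGD}\|v_{\mathcal A}-v_*\|_{H^{1/2}}^2\lesssim\epsilon^{-\eta}\,\mathbb E_{\rm SGD}\mathcal J(v_{\mathcal A})+R^{-D}=o(\epsilon^{2-\eta}).\qquad\square
$$

**Remark 3.2.** The only property of the inner updates that we used is the constraint (2.4). As in [9], its radius $\xi$ may grow like any power of $\epsilon^{-1}$.

## 4 Conclusion

The complete error bound of [9] follows from an integral representation over the initialization law, the inequalities of Chebyshev and Hoeffding, and one telescoping sum. The argument uses no deep approximation theory and no Rademacher complexity, and it gives a smaller error for the same computational budget.

## A Some properties of the neural networks

**Lemma A.1.** *The bounds (2.3) hold for every $R\ge1$, with constants depending only on $d$, $H$ and $D$.*

*Proof.* Differentiate in the joint variable $(s,\omega)\in[0,1]^d\times[-R,R]^P$. We claim that every derivative of $\Phi^{[j]}$ of order $0\le k\le3$ is $\mathcal O(R^{kj})$. This is clear for $j=0$.

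If the claim holds for $j$, the product rule shows that the derivatives of order $k$ of $W_j\Phi^{[j]}+c_j$ are $\mathcal O(R^{1+kj})$. For $k\ge1$ this is $\mathcal O(R^{k(j+1)})$. Since $\sigma$ and its derivatives are bounded, the chain rule gives the claim for $j+1$.

At the output layer, the derivatives of order $k$ are therefore $\mathcal O(R^{1+k(D-1)})$. The cases $k\le2$ give the first bound. The cases $k\le3$ and the mean value theorem give the second. □

## B Proof of Lemma 3.1

We use Sobolev spaces weighted by $r(s)=\operatorname{dist}(s,\partial\mathcal D)$, as in Kim and Krylov [12]. For the use of superharmonic weights on convex domains, see Seo [18]. Besides Rellich's theorem, we need two textbook facts.

- **(F1)** On a bounded convex domain, $\Delta:H^2\cap H_0^1\to L^2$ is an isomorphism, and $w/r\in L^2$ for every $w\in H_0^1$ [3, Theorems 3.2.1.2 and 1.4.4.4].
- **(F2)** If a bounded operator $Q$ between Banach spaces satisfies $\|w\|\lesssim\|Qw\|+\|Kw\|$ with $K$ compact, then $Q$ has finite-dimensional kernel and closed range. The index is constant along norm-continuous paths of such operators [6, Section 19.1].

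The function $r$ is concave, $r\le1/2$, and $|\nabla r|=1$ almost everywhere. For $0<h\le1$, mollifying the indicator of $\{r>3h/2\}$ gives a smooth cutoff $\chi_h$. It vanishes where $r\le h$, equals $1$ where $r\ge2h$, and satisfies $|\nabla^j\chi_h|\lesssim h^{-j}$.

Put $\alpha=1-\theta$. Let $X\subset H^2_{\rm loc}$ and $Y\subset L^2_{\rm loc}$ be the spaces on which the following norms are finite:

$$
\|w\|_X^2=\int_{\mathcal D}\big(r^{\alpha-2}w^2+r^\alpha|\nabla w|^2+r^{\alpha+2}|\nabla^2w|^2\big),\qquad\|w\|_Y^2=\int_{\mathcal D}r^{\alpha+2}w^2 .
$$

For $w\in X$ we have $\chi_hw\to w$ in $X$ as $h\to0$, so $C_c^\infty(\mathcal D)$ is dense in $X$. By (F1), $X_0:=H^2\cap H_0^1$ is contained in $X$. The space $Y_0:=L^2$ is dense in $Y$.

**Step 1: $\Delta:X\to Y$ is an isomorphism.** Let $w\in C_c^\infty(\mathcal D)$. Concavity gives $\Delta r\le0$ in distributions, so $\int\nabla r\cdot\nabla(r^{\alpha-1}w^2)\ge0$. Consequently,

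$$
-\int r^\alpha w\,\Delta w=\int r^\alpha|\nabla w|^2+\frac\alpha2\int r^{\alpha-1}\nabla r\cdot\nabla(w^2)\ge\int r^\alpha|\nabla w|^2+\frac{\alpha\theta}2\int r^{\alpha-2}w^2 .
$$

By the Cauchy–Schwarz inequality, both integrals on the right are $\mathcal O(\|\Delta w\|_Y^2)$. Next, integrate the identity $|\nabla^2w|^2-(\Delta w)^2=\operatorname{div}(\nabla^2w\,\nabla w-\Delta w\,\nabla w)$ against $r^{\alpha+2}$:

$$
\int r^{\alpha+2}|\nabla^2w|^2\le\|\Delta w\|_Y^2+C\int r^{\alpha+1}|\nabla w|\,|\nabla^2w| .
$$

Young's inequality now gives $\|w\|_X\lesssim\|\Delta w\|_Y$, and this extends to $X$ by density. The range of $\Delta$ is closed and contains $Y_0$ by (F1), so it equals $Y$.

**Step 2: $L:X\to Y$ is an isomorphism.** Let $(X',Y')$ be either $(X,Y)$ or $(X_0,Y_0)$. An invertible linear change of variables preserves convexity and changes $r$ by bounded factors. Hence each frozen operator $\sum\kappa_{ij}(s_0)\partial_i\partial_j$, $s_0\in\bar{\mathcal D}$, is an isomorphism $X'\to Y'$.

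By continuity of the $\kappa_{ij}$, it follows that $\|w\|_{X'}\lesssim\|\sum\kappa_{ij}\partial_i\partial_jw\|_{Y'}$ whenever $w\in X'$ vanishes outside a small ball about $s_0$. Cover $\bar{\mathcal D}$ by finitely many such balls and use a smooth partition of unity. This gives

$$
\|w\|_{X'}\lesssim\|Lw\|_{Y'}+\|w\|_{Y'}+\|\nabla w\|_{Y'}\qquad(w\in X').
$$

The maps $w\mapsto w$ and $w\mapsto\partial_iw$ are compact from $X'$ to $Y'$ by Rellich's theorem. In the weighted case, apply that theorem on the convex set $\{r>h\}$, and note that the rest of $\mathcal D$ contributes $\mathcal O(h\|w\|_X)$.

The same reasoning applies to $tL-(1-t)\Delta$ for $0\le t\le1$. By (F2), $L:X'\to Y'$ has closed range and index zero. Uniqueness for (2.1) says that $L$ is injective on $X_0$, so $L(X_0)=Y_0$. Thus $L(X)$ is closed and dense in $Y$. Being surjective and of index zero, $L:X\to Y$ is an isomorphism.

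**Step 3: The $H^{1/2}$ norm.** The squared $H^{1/2}$ norm of $w$ is $\|w\|_{L^2}^2+\iint|w(x)-w(y)|^2|x-y|^{-d-1}\,dx\,dy$. Split the double integral at $|x-y|=h$, and integrate $\nabla w$ along segments in the near part. For $w\in C^1(\bar{\mathcal D})$ and $0<h\le1$, this gives

$$
\|w\|_{H^{1/2}}^2\lesssim h^{-1}\|w\|_{L^2}^2+h\|\nabla w\|_{L^2}^2. \tag{B.1}
$$

Any $w\in C_c^2(\mathcal D)$ is a finite sum of the pieces $(\chi_{2^{-j}}-\chi_{2^{1-j}})w$, $j\ge1$. The $j$-th piece is supported where $r\asymp2^{-j}$. By (B.1) with $h=2^{-j}$, its $H^{1/2}$ norm is $\mathcal O(2^{-j\theta/2}\|w\|_X)$. Summing over $j$ and using Step 2, we get

$$
\|w\|_{H^{1/2}}\lesssim\|w\|_X\lesssim\|Lw\|_Y. \tag{B.2}
$$

**Step 4: The boundary layer.** Let $u=v-v_*$, $G=\|u\|_{C^1}$ and $\Sigma=\{s\in\mathcal D:r(s)\le2h\}$. Fix $s_0\in\mathcal D$ and use the coordinates $s=y+t(s_0-y)$, with $y\in\partial\mathcal D$ and $0<t<1$. In these coordinates $ds\lesssim dt\,dy$, and concavity gives $r(s)\ge t\,r(s_0)$. On $\Sigma$ we therefore have $t\lesssim h$ and $|u(s)|\le|u(y)|+ChG$. Hence

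$$
\int_\Sigma u^2\lesssim h\|u\|_{L^2(\partial\mathcal D)}^2+h^3G^2,\qquad\int_\Sigma|\nabla u|^2\lesssim hG^2 .
$$

It follows that

$$
I:=\int_\Sigma\big(h^{-1}u^2+h|\nabla u|^2\big)\lesssim\|u\|_{L^2(\partial\mathcal D)}^2+h^2G^2 .
$$

By (B.1), $\|(1-\chi_h)u\|_{H^{1/2}}^2\lesssim I$. The difference $L(\chi_hu)-\chi_hLu$ is supported in $\Sigma$ and is $\mathcal O(h^{-2}|u|+h^{-1}|\nabla u|)$. So (B.2) gives

$$
\|\chi_hu\|_{H^{1/2}}^2\lesssim\|L(\chi_hu)\|_Y^2\lesssim\|Lu\|_{L^2}^2+h^{-\theta}I .
$$

Add the two bounds. Since $\mathcal J(v)=\|Lu\|_{L^2}^2+\|u\|_{L^2(\partial\mathcal D)}^2$ and $h^{2-\theta}\le h$, the lemma follows. □
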